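# Strong Convergence Theorems for Strict Pseudocontractions without $p$-Uniform Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate fixed points of $\lambda$-strict pseudocontractions with respect to $p$ in reflexive Banach spaces that have a uniformly Gâteaux differentiable norm and either the Kadec–Klee or the generalized Gossez–Lami Dozo property. If a fixed point exists, an explicit viscosity iteration built from nested averages of growing depth converges strongly for every $p>1$ and every $\lambda<1$. For $p>2$, the ordinary modified Mann iteration with small steps converges strongly whenever $\lambda$ is below an explicit constant depending only on $p$. Neither result needs $p$-uniform convexity, and both cover mappings that are not pseudocontractive.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $E$, and $p>1$. Given $0\le\lambda<1$, we call $T:C\to C$ a *$\lambda$-strict pseudocontraction with respect to $p$* when

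$$\|Tx-Ty\|^p\le\|x-y\|^p+\lambda\|Ax-Ay\|^p\quad(x,y\in C),\qquad A:=I-T.\tag{1.1}$$

For $p=2$ this is the inequality of Browder and Petryshyn [1]. The mapping $T$ is *pseudocontractive* if $\|x-y\|\le\|x-y+r(Ax-Ay)\|$ for all $x,y\in C$ and $r>0$. Despite the terminology, (1.1) does not imply this property in Banach spaces (Example 3.5). We write $\mathrm{Fix}(T)$ for the fixed point set, and $f:C\to C$ always denotes a contraction with constant $k\in[0,1)$.

Marino and Xu [2] proved in 2007 that Mann's iteration converges weakly for strict pseudocontractions in Hilbert spaces, and asked about uniformly convex spaces with a Fréchet differentiable norm. In 2010, Hu, Lin and Wang [3] studied the scheme

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_n\big(\beta_nf(x_n)+(1-\beta_n)x_n\big),\quad n\ge1,\tag{1.2}$$

with $T_n=(1-\xi_n)I+\xi_nT$. They obtained strong convergence when $E$ is $p$-uniformly convex with a uniformly Gâteaux differentiable norm and

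$$\lambda<\min\{1,2^{2-p}c_p\},\tag{1.3}$$

where $c_p$ is the constant of $E$ in Xu's convexity inequality [4]. The role of $p$-uniform convexity and (1.3) is to make $T_n$ nonexpansive.

Later work in Banach spaces has mostly replaced (1.1) by an inequality involving the duality map [5, 6], or has assumed that some average of $I$ and $T$ is nonexpansive [7]. These results, like the general theorems of Morales and Jung [8] and Chidume and Zegeye [9], concern pseudocontractive mappings. Outside that class, cohypomonotone operators on Hilbert spaces are known to have nonexpansive resolvents for large parameters [10, 11], and this idea motivates Lemma 2.2 below. Diakonikolas [12] has obtained residual bounds in normed spaces for a different class of expansive mappings.

To treat all mappings satisfying (1.1), we nest the averaging operation. *Put*

$$\mu=\lambda^{1/p},\qquad L=\frac{1+\mu}{1-\mu},\qquad\text{and fix }\ 0<\gamma\le\frac1{5L}.$$

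*For $u,x\in C$ define*

$$G_0(u,x)=(1-\gamma)u+\gamma Tx,\qquad G_{m+1}(u,x)=G_m\big(v,G_m(v,x)\big),\quad v=(1-\gamma)u+\gamma x.\tag{1.4}$$

*Let $T^{[m]}y$ be the result of applying $G_m(y,\cdot)$ to $y$ exactly $m+1$ times.* Computing $T^{[m]}y\in C$ takes $(m+1)2^m$ evaluations of $T$ and otherwise only convex combinations. In particular, $T^{[0]}=(1-\gamma)I+\gamma T$ is an average of the kind used in [3].

We improve [3, Theorem 3.1] in three respects.

1. In place of $p$-uniform convexity we assume condition (H) of Section 2. It holds in all uniformly smooth spaces, and in all uniformly convex spaces with a uniformly Gâteaux differentiable norm.
2. With $T_n=T^{[m_n]}$ and suitable $m_n\to\infty$, restriction (1.3) disappears: every $p>1$ and every $\lambda<1$ is allowed (Theorem 3.1).
3. For $p>2$, the original averages $T_n=(1-\xi_n)I+\xi_nT$ can be kept, with small steps, if $\lambda$ is below the following constant, which does not depend on the space (Theorem 3.2):

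$$\lambda_p=(8I_p)^{-p/2},\qquad I_p=\int_0^\infty\big((1+t^p)^{1/p}-t\big)\,dt.\tag{1.5}$$

## 2. Preliminaries

The space $E$ has the *Kadec–Klee property* if $y_n\rightharpoonup w$ and $\|y_n\|\to\|w\|$ imply $y_n\to w$. It has the *generalized Gossez–Lami Dozo property* (GGLD) [13] if

$$y_n\rightharpoonup w,\quad \|y_n-w\|\to d>0\quad\Longrightarrow\quad\limsup_m\limsup_n\|y_m-y_n\|>d.$$

Uniformly convex spaces and uniformly smooth spaces are reflexive and have weakly convergent sequence coefficient greater than $1$, so they have GGLD (see [14, Chapter VI]). Our assumption on the space is the following.

**(H)** *$E$ is reflexive, its norm is uniformly Gâteaux differentiable, and it has the Kadec–Klee property or GGLD.*

When the norm is uniformly Gâteaux differentiable, let $J_p$ be the derivative of $\|\cdot\|^p/p$. It is odd and norm-to-weak* uniformly continuous on bounded sets. Moreover, $\langle x,J_px\rangle=\|x\|^p$, $\|J_px\|=\|x\|^{p-1}$, and

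$$\|x+y\|^p\ge\|x\|^p+p\langle y,J_px\rangle.\tag{2.1}$$

Since $Tx-Ty=(x-y)-(Ax-Ay)$, inequalities (1.1) and (2.1) give

$$\langle Ax-Ay,J_p(x-y)\rangle\ge-\|Ax-Ay\|^p.\tag{2.2}$$

In this section $T$ always satisfies (1.1).

**Lemma 2.1** (see [15]). *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-\delta_n)a_n+\delta_n\eta_n$, where $\delta_n\in[0,1]$, $\sum\delta_n=\infty$ and $\limsup\eta_n\le0$. Then $a_n\to0$.*

**Lemma 2.2.** *Let $E$ be any Banach space, and put $L_r=\min\{L,\,1+2^pLr^{1-p}\}$. Then $T$ is $L$-Lipschitz and*

$$\|x-y\|\le L_r\|x-y+r(Ax-Ay)\|\qquad(x,y\in C,\ r>0).\tag{2.3}$$

*For all $u\in C$ and $r>0$, the equation $x+rAx=u$ has a unique solution $x=R_ru\in C$, and $R_r$ is $L_r$-Lipschitz.*

*Proof.* Let $a=x-y\ne0$, $b=Ax-Ay$ and $c=a+rb$. By (1.1),

$$\|a-b\|\le\|a\|+\mu\|b\|\le(1+\mu)\|a\|+\mu\|a-b\|,$$

so $T$ is $L$-Lipschitz. For (2.3) we may assume that $\varepsilon=\|c\|/\|a\|<1$. Multiplying (1.1) by $r^p$ gives $\|(r+1)a-c\|^p\le r^p\|a\|^p+\lambda\|c-a\|^p$, whence

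$$(r+1-\varepsilon)^p-r^p\le\lambda(1+\varepsilon)^p.\tag{2.4}$$

The left side is at least $(1-\varepsilon)^p$, so $\varepsilon\ge1/L$. It is also at least $r^{p-1}(1-\varepsilon)$, so $1/\varepsilon=1+(1-\varepsilon)/\varepsilon\le1+2^pLr^{1-p}$. This proves (2.3), and with it uniqueness and the Lipschitz bound for $R_r$.

For small $r$, the map $x\mapsto(u+rTx)/(1+r)$ is a contraction of $C$, so $R_r$ is defined on $C$. Whenever $R_r$ is defined on $C$, the map $x\mapsto R_r((1-\gamma)u+\gamma x)$ is a contraction of $C$ with constant $\gamma L\le1/5$. Its fixed point solves $x+r'Ax=u$ with $r'=r/(1-\gamma)$. Thus $R_{r'}$ is defined on $C$ and

$$R_{r'}u=R_r\big((1-\gamma)u+\gamma R_{r'}u\big).\tag{2.5}$$

Every positive parameter is reached from a small one in finitely many such steps. □

**Lemma 2.3.** *Let $r_m=\gamma(1-\gamma)^{-m-1}$. For $y\in C$ and $m\ge0$,*

$$\|T^{[m]}y-R_{r_m}y\|\le2^{-m-1}\|y-R_{r_m}y\|.$$

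*Proof.* It suffices to show that $\|G_m(u,x)-R_{r_m}u\|\le\frac12\|x-R_{r_m}u\|$ for all $u,x\in C$. For $m=0$, the map $G_0(u,\cdot)$ is $\frac15$-Lipschitz and fixes $R_{r_0}u$.

Assume the claim for $m$. Put $z=R_{r_{m+1}}u$ and $w=R_{r_m}v$, with $v$ as in (1.4). By (2.5), $\|w-z\|\le\frac15\|x-z\|$, and hence $\|x-w\|\le\frac65\|x-z\|$. Applying the claim twice, we obtain

$$\|G_{m+1}(u,x)-z\|\le\tfrac14\|x-w\|+\|w-z\|\le\tfrac12\|x-z\|.\qquad\square$$

By a *type* we mean a function $\sigma(x)=\lim_{\mathcal U}\|x-y_n\|$, where $\mathcal U$ is a free ultrafilter and $\{y_n\}\subset C$ is bounded with $Ay_n\to0$. Types are convex, continuous and coercive. The next proof adapts the minimal set method for mappings of asymptotically nonexpansive type [16].

**Lemma 2.4.** *Let $E$ be reflexive. Assume either that $\mathrm{Fix}(T)\neq\emptyset$ and $E$ has the Kadec–Klee property or GGLD, or that $C$ is bounded and $E$ has GGLD. Then every type attains its minimum over $C$ at a fixed point of $T$.*

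*Proof.* In both cases $\{R_rx:r>0\}$ is bounded for each $x\in C$, so $AR_rx=(x-R_rx)/r\to0$ as $r\to\infty$. By (2.3), $\|R_rx-y_n\|\le L_r\|x-y_n-rAy_n\|$. Hence every type satisfies

$$\sigma(R_rx)\le L_r\sigma(x),\qquad\text{where } L_r\to1\text{ as }r\to\infty.\tag{2.6}$$

Call a nonempty closed convex set $K\subset C$ *stable* if it contains all weak limits of sequences $R_{s_n}x$ with $x\in K$ and $s_n\to\infty$. The set $C$ is stable. By (2.6) and weak lower semicontinuity, the minimizers of a type over a stable set form a weakly compact stable set. By Zorn's lemma, the set of minimizers of the given type over $C$ contains a minimal stable set $K$. By minimality, every type is constant on $K$.

Fix $x\in K$. Choose $s_n\to\infty$ so that $y_n=R_{s_n}x\rightharpoonup w\in K$ and the limits $d=\lim_n\|y_n-w\|$ and $\lim_n\|y_m-y_n\|$, $m\ge1$, all exist. For a type $\sigma$ generated by $\{y_n\}$,

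$$\limsup_m\lim_n\|y_m-y_n\|=\limsup_m\sigma(R_{s_m}x)\le\sigma(x)=\sigma(w)=d.$$

So $d=0$ if $E$ has GGLD.

In the Kadec–Klee case, take $z\in\mathrm{Fix}(T)$. Since $\|\cdot-z\|$ is a type, $\limsup\|y_n-z\|\le\|x-z\|=\|w-z\|$, and again $y_n\to w$. In both cases $Aw=\lim Ay_n=0$. □

We can now follow the approach of Reich [17] and Takahashi and Ueda [18], with (2.2) in place of accretivity.

**Lemma 2.5.** *Assume (H) and $\mathrm{Fix}(T)\ne\emptyset$. Then the strong limit $Qu=\lim_{r\to\infty}R_ru$ exists for each $u\in C$ and defines a nonexpansive retraction of $C$ onto $\mathrm{Fix}(T)$. If $\{w_n\}\subset C$ is bounded and $Aw_n\to0$, then*

$$\limsup_n\langle u-Qu,J_p(w_n-Qu)\rangle\le0.\tag{2.7}$$

*Proof.* Write $z_r=R_ru$. This curve is bounded and $rAz_r=u-z_r$. For $\{w_n\}$ as in the statement, (2.2) gives

$$\limsup_n\langle u-z_r,J_p(w_n-z_r)\rangle\le r^{1-p}\|u-z_r\|^p,\tag{2.8}$$

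and the right side tends to $0$ as $r\to\infty$.

Let $s_n\to\infty$. By Lemma 2.4, some $z\in\mathrm{Fix}(T)$ minimizes $\lim_{\mathcal U}\|\cdot-z_{s_n}\|$ over $C$. For $0<t<1$ and $z^t=z+t(u-z)$, (2.1) gives

$$pt\langle u-z,J_p(z_{s_n}-z^t)\rangle\le\|z_{s_n}-z\|^p-\|z_{s_n}-z^t\|^p.$$

Take the limit along $\mathcal U$, divide by $pt$, and let $t\to0$ using the uniform continuity of $J_p$. This yields $\lim_{\mathcal U}\langle u-z,J_p(z_{s_n}-z)\rangle\le0$. By (2.8) with $w_n\equiv z$, also $\lim_{\mathcal U}\langle z_{s_n}-u,J_p(z_{s_n}-z)\rangle\le0$. Adding the two inequalities, we find that a subsequence of $\{z_{s_n}\}$ converges strongly to $z$.

If $z,z'$ are two such limits, (2.8) gives $\langle u-z,J_p(z'-z)\rangle\le0$ and $\langle u-z',J_p(z-z')\rangle\le0$, so $z=z'$. Hence $Qu$ exists. The map $Q$ fixes $\mathrm{Fix}(T)$ pointwise, and it is nonexpansive because $L_r\to1$. Finally, (2.7) follows by letting $r\to\infty$ in (2.8), again by the uniform continuity of $J_p$. □

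The last lemma extends the recursive bounds for nonexpansive mappings of Baillon and Bruck [19], Cominetti, Soto and Vaisman [20], and Bravo, Cominetti and Pavez-Signé [21], at the price of a smaller exponent. Under (1.1) the recursion is nonlinear and involves the unknown residuals. It remains sublinear, however, so the errors can be treated one at a time.

**Lemma 2.6.** *Let $p>2$, $\lambda<\lambda_p$ and $\kappa=2/(p+2)$, so that $\kappa p>1$. There are $\xi\in(0,1)$ and $K>0$, depending only on $p$ and $\lambda$, with the following property in every Banach space. If $z\in\mathrm{Fix}(T)$ and $\{x_n\}\subset C$ satisfies*

$$x_{n+1}=(1-h_n)x_n+h_nTx_n+e_n,\qquad0<h_n\le\xi,\quad n\ge1,$$

*then, with $\varepsilon_0=\|x_1-z\|$ and $\varepsilon_j=\|e_j\|$ for $j\ge1$,*

$$\|Ax_n\|\le K\sum_{j=0}^{n-1}\varepsilon_j\Big(1+\sum_{i=j+1}^{n-1}h_i\Big)^{-\kappa}.\tag{2.9}$$

*Proof.* We may assume that $\lambda>0$. For $a,b\ge0$ put $\phi(a,b)=(a^p+\lambda b^p)^{1/p}$. This function is increasing in each variable, positively homogeneous and subadditive.

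*Step 1: a comparison principle.* Set $x_0=z$, $h_0=\xi$ and $e_0=x_1-z$, so that the recursion holds for $n\ge0$. For $0\le m\le n$ let $d_{m,n}=\|x_n-x_m\|$, $u_{m,n}=\|Tx_n-x_m\|$ and $v_n=u_{n,n}$. By (1.1),

$$\begin{aligned}
d_{m,n+1}&\le(1-h_n)d_{m,n}+h_nu_{m,n}+\varepsilon_n,&&\text{(a)}\\
u_{m+1,n}&\le(1-h_m)u_{m,n}+h_m\phi(d_{m,n},v_m+v_n)+\varepsilon_m\quad(m<n),&&\text{(b)}\\
u_{0,n}&\le\phi(d_{0,n},v_n).&&\text{(c)}
\end{aligned}$$

Call nonnegative arrays $(D,U,V)$ a *majorant* for the data $\{\varepsilon_n\}$ if they satisfy the reverses of (a), (b), (c), and $V_n\ge U_{n,n}$ for all $n$.

Every majorant satisfies $v_n\le V_n$. Indeed, suppose inductively that $d_{m,n}\le D_{m,n}$ for $m\le n$ and $v_m\le V_m$ for $m<n$. Put $\Delta=(v_n-V_n)^+$. Since $\phi(a,b+\Delta)\le\phi(a,b)+\mu\Delta$, induction on $m$ using (c) and (b) gives $u_{m,n}\le U_{m,n}+\mu\Delta$ for $m\le n$. At $m=n$ this yields $\Delta\le\mu\Delta$, so $\Delta=0$. Now (a) completes the induction on $n$.

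By the properties of $\phi$, a nonnegative linear combination of majorants is a majorant for the same combination of the data. It therefore suffices to fix $j\ge0$, take $\varepsilon_j=1$ and $\varepsilon_n=0$ for $n\ne j$, and construct a majorant that vanishes for $n\le j$ and satisfies

$$V_n\le K(1+g_{j+1,n})^{-\kappa}\quad(n>j),\qquad\text{where } g_{m,n}=\sum_{i=m}^{n-1}h_i.\tag{2.10}$$

*Step 2: auxiliary functions.* We have $8\mu^2I_p<1$ and $I_p\ge\int_0^1(1-t)\,dt=\frac12$, so $\mu<\frac12$. Put $s=1/\kappa\in(2,p)$ and

$$\Omega(a)=\frac{\phi(a,2+\eta)-a+\eta(1+a)^{1-s}}{1-2\eta},\qquad\text{so that}\quad\int_0^\infty\Omega=\frac{(2+\eta)^2\mu^2I_p+\eta/(s-2)}{1-2\eta}.$$

Fix $\eta\in(0,\frac14)$ so small that $2\int_0^\infty\Omega<1$, $\Omega(0)\le1$ and $(1-\eta)(\frac12-\eta)>\mu$.

The function $\Omega$ is positive and decreasing. With $\phi=\phi(a,2+\eta)\ge2\mu$, we have

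$$|\partial_a\phi-1|=1-(a/\phi)^{p-1}\le(p-1)(\phi-a)/\phi.$$

Hence $|\Omega'|\le\Lambda\Omega$ with $\Lambda=(p-1)/(2\mu)$. Fix $\xi\in(0,\eta]$ such that $e^{-\Lambda\xi}-2\xi e^{\Lambda\xi}\ge1-\eta$.

Define $\psi$ and $\chi$ on $[0,\infty)$ by

$$\psi'=\Big(1-2\int_0^{\psi}\Omega\Big)^{1/2},\quad\psi(0)=0,\qquad\chi(g)=\psi(g)+\psi'(g+\xi).$$

Then $0<\inf\psi'\le\psi'\le1$, and $\omega:=-\psi''=\Omega(\psi)>0$ satisfies $|\omega'|\le\Lambda\omega$. Also $\psi'\ge\psi'^2\ge1-2\psi$, so $\psi+\psi'\ge\max\{\psi,1-\psi\}\ge\frac12$, and therefore $\chi\ge\frac12-\eta$. Since $\chi$ grows at least linearly, there is $c>0$ with

$$(1-\eta)\chi(g)-\mu\ge c(1+g)\qquad(g\ge0).\tag{2.11}$$

For $0<h\le\xi$ and $g\ge h$, concavity gives $\psi(g)-\psi(g-h)\le h\psi'(g-h)$. On $[g-h,g+\xi]$ the ratio $\omega/\omega(g)$ lies between $e^{-\Lambda\xi}$ and $e^{\Lambda\xi}$. Consequently,

$$\chi(g-h)-(1-h)\chi(g)\ge h\psi(g)-h\int_{g-h}^{g+\xi}\omega+\int_{g+\xi-h}^{g+\xi}\omega\ge h\big[\psi(g)+(1-\eta)\omega(g)\big].\tag{2.12}$$

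*Step 3: definition of the majorant.* Let $\tau=4/\eta$ and $M=2\tau/c$. Put $S_n=V_n=0$ for $n\le j$, and $S_{j+1}=1$. For $n>j$ put

$$\tau_n=\tau+g_{j+1,n},\qquad V_n=MS_n\tau_n^{-\kappa},\qquad S_{n+1}=(1-h_n)S_n+h_n\phi(S_n,V_n).$$

Then $S_n\le S_{n+1}\le S_n(1+M^ph_n\tau_n^{-\kappa p})$ for $n>j$, so

$$S_n\le\exp\Big(M^p\int_{\tau-1}^\infty t^{-\kappa p}\,dt\Big)<\infty.$$

This gives (2.10). Monotonicity of $\{S_n\}$ also gives, for $j<m\le n$,

$$V_{n+1}\ge(1-h_n/\tau_n)V_n,\qquad V_m\le(\tau_n/\tau_m)V_n.\tag{2.13}$$

For $m\le n$ define

$$D'_{m,n}=S_m+S_n,\qquad U'_{m,n}=S_m+\phi(S_n,V_n).$$

For $j<m\le n$ define

$$D''_{m,n}=V_n\psi(g_{m,n}),\qquad U''_{m,n}=(1-1/\tau_n)V_n\chi(g_{m,n}),$$

and let $D''_{m,n}=U''_{m,n}=+\infty$ for $m\le j$. Set $D=\min\{D',D''\}$ and $U=\min\{U',U''\}$.

*Step 4: verification.* For every $n\ge0$ we have $S_{n+1}=(1-h_n)S_n+h_n\phi(S_n,V_n)+\varepsilon_n$. Together with the subadditivity of $\phi$, this shows that $(D',U',V)$ satisfies the reverses of (a), (b), (c). Since $(D,U)=(D',U')$ at $m=0$, the reverse of (c) holds for $(D,U,V)$. Also $U_{n,n}\le V_n$, because $\chi(0)\le1$. The right sides of (a) and (b) are monotone, so it remains to check their reverses when the left side is given by $D''$ or $U''$.

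For (a), let $j<m\le n$, $g=g_{m,n}$ and $h=h_n$. Then $\varepsilon_n=0$, and (2.13) and concavity give

$$D''_{m,n+1}\ge V_n(1-h/\tau_n)\big(\psi(g)+h\psi'(g+\xi)\big)\ge(1-h)D''_{m,n}+hU''_{m,n}.$$

For (b), suppose that $m<n$ and $U''_{m+1,n}<U'_{m+1,n}$. Then $m\ge j$. Since $U'_{m+1,n}\le2S_n+\mu V_n$ and $1/\tau_n\le\eta$, (2.11) gives $c(1+g_{m+1,n})V_n<2S_n$, that is,

$$1+g_{m+1,n}<\tau_n^\kappa/\tau.$$

This excludes $m=j$, because $\tau_n^\kappa\le\tau_n\le\tau(1+g_{j+1,n})$. Thus $m>j$ and $\varepsilon_m=0$.

Put $g=g_{m,n}$ and $h=h_m$. Then $1+g\le2\tau_n^\kappa/\tau=\eta\tau_n^\kappa/2$, so $(1+g)^s\le\eta\tau_n$ and $g\le\eta\tau_n/2$. As $\psi(g)\le g$ and $\tau_m=\tau_n-g$, it follows that

$$\psi(g)/\tau_n\le\eta(1+\psi(g))^{1-s},\qquad V_m\le(1+\eta)V_n.$$

By (2.12) and the definition of $\Omega$,

$$\begin{aligned}
U''_{m+1,n}-(1-h)U''_{m,n}&\ge hV_n\big[\psi(g)-\psi(g)/\tau_n+(1-2\eta)\omega(g)\big]\\
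&\ge hV_n\,\phi(\psi(g),2+\eta)\ \ge\ h\,\phi(D''_{m,n},V_m+V_n).
\end{aligned}$$

Hence $(D,U,V)$ is a majorant, and (2.9) follows. □

## 3. Main Results

Under the assumptions of Lemma 2.5, the contraction $Q\circ f$ has a unique fixed point $q$, and $q\in\mathrm{Fix}(T)$. By (2.7),

$$\limsup_n\langle f(q)-q,J_p(w_n-q)\rangle\le0\quad\text{whenever }\{w_n\}\subset C\text{ is bounded and }Aw_n\to0.\tag{3.1}$$

In particular, $q$ solves the usual variational inequality of the viscosity method [22]: $\langle f(q)-q,J_p(z-q)\rangle\le0$ for all $z\in\mathrm{Fix}(T)$.

**Theorem 3.1.** *Let $E$ satisfy (H), let $p>1$ and $0\le\lambda<1$, and let $T:C\to C$ be a $\lambda$-strict pseudocontraction with respect to $p$ with $\mathrm{Fix}(T)\ne\emptyset$. Put $\rho=\max\{\frac12,(1-\gamma)^{p-1}\}$. Suppose that $\alpha_n\in[0,1]$, $\beta_n\in(0,1]$ and integers $m_n\ge0$ satisfy*

(i) $\sum_n(1-\alpha_n)\beta_n=\infty$,

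(ii) $\rho^{m_n}/\beta_n\to0$.

*Then, for every $x_1\in C$, the sequence (1.2) with $T_n=T^{[m_n]}$ converges strongly to $q$.*

*Proof.* Write $y_n=\beta_nf(x_n)+(1-\beta_n)x_n$, $a_n=\|x_n-q\|^p$ and $\delta_n=(1-k)(1-\alpha_n)\beta_n$. Then

$$y_n-q=u_n+\beta_n(f(q)-q),\qquad\|u_n\|\le\big(1-(1-k)\beta_n\big)\|x_n-q\|,\tag{3.2}$$

where $u_n=\beta_n(f(x_n)-f(q))+(1-\beta_n)(x_n-q)$.

Put $\theta_n=\rho^{m_n}$, $s_n=r_{m_n}$ and $w_n=R_{s_n}y_n$. Then $s_n\to\infty$ and $s_n^{1-p}=O(\theta_n)$. Lemmas 2.2 and 2.3 provide a constant $M$ such that

$$\|T_ny_n-w_n\|\le M\theta_n\|y_n-q\|,\qquad\|T_ny_n-q\|\le(1+M\theta_n)\|y_n-q\|.\tag{3.3}$$

For large $n$, (ii) gives $M\theta_n\le(1-k)\beta_n/2$, and then

$$\|x_{n+1}-q\|\le\Big(1-\frac{\delta_n}2\Big)\|x_n-q\|+\frac{\delta_n}2\cdot\frac{4\|f(q)-q\|}{1-k}.$$

So $\{x_n\}$, $\{y_n\}$ and $\{w_n\}$ are bounded. Consequently $Aw_n=(y_n-w_n)/s_n\to0$, and (3.1) applies to $\{w_n\}$.

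By (2.2) and (3.2),

$$\begin{aligned}
\|w_n-q\|^p&=\langle y_n-q,J_p(w_n-q)\rangle-s_n\langle Aw_n,J_p(w_n-q)\rangle\\
&\le\|u_n\|\,\|w_n-q\|^{p-1}+\beta_n\langle f(q)-q,J_p(w_n-q)\rangle+s_n^{1-p}\|y_n-w_n\|^p.
\end{aligned}$$

Young's inequality now yields

$$\|w_n-q\|^p\le\big(1-(1-k)\beta_n\big)a_n+p\beta_n\langle f(q)-q,J_p(w_n-q)\rangle+O(\theta_n).$$

By (3.3) and boundedness, the same estimate holds for $\|T_ny_n-q\|^p$. Convexity of $\|\cdot\|^p$ then gives

$$a_{n+1}\le(1-\delta_n)a_n+\frac{\delta_n}{1-k}\Big[p\langle f(q)-q,J_p(w_n-q)\rangle+O(\theta_n/\beta_n)\Big].$$

By (i), (ii), (3.1) and Lemma 2.1, $a_n\to0$. □

The second theorem concerns the iteration of [3] itself.

**Theorem 3.2.** *Let $E$ satisfy (H), let $p>2$ and $0\le\lambda<\lambda_p$, and let $T:C\to C$ be a $\lambda$-strict pseudocontraction with respect to $p$ with $\mathrm{Fix}(T)\ne\emptyset$. Let $\xi=\xi(p,\lambda)$ be the constant of Lemma 2.6. Suppose that $\alpha_n,\beta_n,\xi_n\in[0,1]$ satisfy*

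(i) $0<\inf_n(1-\alpha_n)\xi_n\le\sup_n(1-\alpha_n)\xi_n\le\xi$,

(ii) $\beta_n\to0$ *and* $\sum_n\beta_n=\infty$.

*Then, for every $x_1\in C$, the sequence (1.2) with $T_n=(1-\xi_n)I+\xi_nT$ converges strongly to $q$.*

*Proof.* Keep the notation $y_n,a_n,\delta_n$ of the previous proof, so that (3.2) holds. Put $h_n=(1-\alpha_n)\xi_n$ and $P_n=1+\max_{l\le n}a_l$. The letter $M$ denotes constants independent of all indices.

By convexity and (1.1), $\|T_ny_n-q\|^p\le\|y_n-q\|^p+\|Ay_n\|^p$. Estimating $\|y_n-q\|^p$ from (3.2), either by convexity or by (2.1), we obtain

$$a_{n+1}\le(1-\delta_n)a_n+\delta_n\eta_n+\|Ay_n\|^p\tag{3.4}$$

for each of the two choices

$$\eta_n=B:=\Big(\frac{\|f(q)-q\|}{1-k}\Big)^p,\qquad\eta_n=\frac p{1-k}\langle f(q)-q,J_p(y_n-q)\rangle.\tag{3.5}$$

We must control the last term of (3.4). The iteration has the form required in Lemma 2.6, with

$$e_n=(1-\alpha_n)(y_n-x_n)+h_n(Ax_n-Ay_n).$$

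Since $A$ is Lipschitz and $y_n-x_n=\beta_n(f(x_n)-x_n)$,

$$\|e_n\|+\|Ax_n-Ay_n\|\le M\beta_nP_n^{1/p}.\tag{3.6}$$

By (i), $\delta_n\le\beta_n\le M\delta_n$. Split the positive integers into consecutive blocks $N_i=[n_i,n_{i+1})$, $i\ge0$, with $1\le\sum_{n\in N_i}\delta_n\le2$. Their lengths tend to infinity. For $i\ge1$ and $n\in N_i$, apply Lemma 2.6 starting from the index $n_{i-1}$. Using (3.6) and $\inf h_n>0$, we get

$$\|Ay_n\|^p\le MP_nb_n^p,\qquad b_n=(n-n_{i-1}+1)^{-\kappa}+\sum_{j=n_{i-1}}^n\beta_j(n-j+1)^{-\kappa}.\tag{3.7}$$

We claim that $\sum_{n\in N_i}b_n^p\to0$ as $i\to\infty$. The $\ell^p(N_i)$ norm of the first term of $b_n$ tends to $0$, since $\kappa p>1$ and $n_i-n_{i-1}\to\infty$.

For the second term, let $\beta^{(i)}$ be the restriction of $\{\beta_j\}$ to $N_{i-1}\cup N_i$. Then $\|\beta^{(i)}\|_1\le M$ and $\|\beta^{(i)}\|_\infty\to0$, so $\|\beta^{(i)}\|_p\to0$. Split the kernel $l^{-\kappa}$ at an integer $l_0$. By Young's convolution inequality, the $\ell^p(N_i)$ norm of the second term is at most

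$$l_0\|\beta^{(i)}\|_p+M\Big(\sum_{l>l_0}l^{-\kappa p}\Big)^{1/p}.$$

Letting $i\to\infty$ and then $l_0\to\infty$ proves the claim.

With the constant $M$ of (3.7), put $\zeta_i=M\sup_{l\ge i}\sum_{n\in N_l}b_n^p$, so that $\zeta_i\to0$. The product of the factors $1-\delta_n$ over a whole block is at most $e^{-1}$, and $1+\sum_{l\ge0}e^{-l}<3$. Iterating (3.4) from $n_i$ therefore gives, for $i\ge1$ and $n\ge n_i$,

$$a_{n+1}\le a_{n_i}\prod_{l=n_i}^n(1-\delta_l)+\max_{n_i\le l\le n}\eta_l^++3\zeta_iP_n.\tag{3.8}$$

Take the first choice in (3.5), and fix $i$ with $3\zeta_i\le\frac12$. Then $P_{n+1}\le\max\{P_n,\,1+a_{n_i}+B+P_n/2\}$ for $n\ge n_i$, so $P:=\sup_nP_n<\infty$.

Now $\{y_n\}$ is bounded, and $Ay_n\to0$ by (3.7). By (3.1), the second choice in (3.5) satisfies $\limsup\eta_n\le0$. With this choice, (3.8) gives

$$\limsup_na_n\le\sup_{l\ge n_i}\eta_l^++3\zeta_iP$$

for every $i\ge1$. The right side tends to $0$ as $i\to\infty$. □

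Taking $f$ constant gives the anchored versions.

**Corollary 3.3.** *Under the assumptions of Theorem 3.1 or Theorem 3.2, with the corresponding $T_n$, and for all $u,x_1\in C$, the sequence*

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_n\big(\beta_nu+(1-\beta_n)x_n\big)$$

*converges strongly to $Qu\in\mathrm{Fix}(T)$.*

We also obtain an existence theorem that needs no differentiability of the norm.

**Corollary 3.4.** *Let $E$ be reflexive with GGLD, for instance uniformly convex or uniformly smooth, and let $C$ be bounded. For all $p>1$ and $0\le\lambda<1$, every $\lambda$-strict pseudocontraction $T:C\to C$ with respect to $p$ has a fixed point.*

*Proof.* For $u\in C$, the sequence $\{R_nu\}$ generates a type. Apply Lemma 2.4. □

**Example 3.5.** Fix any $\lambda\in(0,1)$.

(a) *The mapping $T$ need not be pseudocontractive, however small $\lambda$ is.* Give $\mathbb R^2$ the $\ell^\nu$ norm, $1<\nu<2$. This space is $2$-uniformly convex and uniformly smooth. Let $W(s,t)=(t,-s)$, $c=(1+\lambda)^{1/p}$ and $T=cW$. As $W$ is an isometry, $A^{-1}=(I+cW)/(1+c^2)$ has norm at most $1$. Hence

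$$\|Tx\|^p=(1+\lambda)\|x\|^p\le\|x\|^p+\lambda\|Ax\|^p.$$

For $x=(t,1)$ with $0<t<(c-1)/(c+1)$,

$$\langle Ax,J_\nu x\rangle=1+t^\nu-c(t^{\nu-1}-t)\longrightarrow1+t-c(1-t)<0\qquad(\nu\downarrow1).$$

So for $\nu$ near $1$, $T$ is not pseudocontractive. In particular, no average $(1-h)I+hT$ with $h>0$ is nonexpansive.

(b) *Plain averages cannot replace $T^{[m_n]}$ throughout the range of Theorem 3.1.* Let $1<p<2$, let $C=E=\mathbb C$ be the Euclidean plane, and put $Tx=(1+t^2+it)x$. Since $|1+t^2+it|^p=1+O(t^2)$, (1.1) holds for small $t>0$. With $f=0$, $T_n=(1-\xi_n)I+\xi_nT$ and $h_n=(1-\alpha_n)\xi_n$, the scheme (1.2) reads

$$x_{n+1}=\big[1-(1-\alpha_n)\beta_n+h_n(1-\beta_n)(t^2+it)\big]x_n.$$

If $x_1\ne0$, $\inf h_n>0$, $\beta_n<1$ and $\beta_n\to0$, then $|x_n|\to\infty$. Thus Theorem 3.2 has no analogue with a positive threshold when $p<2$.

*Remark 3.6.* The results compare with [3, Theorem 3.1] as follows.

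(1) Theorem 3.1 covers every space and mapping allowed in [3]. For $p=2$ it covers the full range $0\le\lambda<1$ in every $L^\nu$, $1<\nu<\infty$. By contrast, [3] does not apply with $p=2$ when $\nu>2$, and requires (1.3) when $\nu<2$. The price is an unbounded number of evaluations of $T$ per step. If $\beta_n$ is constant, this number may grow arbitrarily slowly.

(2) The bound $1$ on $\lambda$ in Theorem 3.1 cannot be increased. If $\lambda>1$, then $Tx=(1+t)x$ on $\mathbb R$ satisfies the inequality in (1.1) for large $t$. With $x_1=1$ and $f\equiv1$, applications of $T$ and convex combinations never leave $[1,\infty)$, whereas $\mathrm{Fix}(T)=\{0\}$.

(3) For $p\ge7$, the threshold $\lambda_p$ exceeds the bound (1.3) in every $p$-uniformly convex space, by a factor that grows exponentially with $p$. Indeed, $c_p$ satisfies

$$\|tx+(1-t)y\|^p\le t\|x\|^p+(1-t)\|y\|^p-c_p\big(t^p(1-t)+t(1-t)^p\big)\|x-y\|^p.$$

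Taking $y=-x$ and $t\downarrow0$ gives $2^{2-p}c_p\le8p\,4^{-p}$. On the other hand, $(1+t^p)^{1/p}\le\min\{1+t^p/p,\ t+t^{1-p}/p\}$ gives

$$I_p\le\frac12+\frac1{p(p+1)}+\frac1{p(p-2)}.$$

Hence $\lambda_p>2.1^{-p}>8p\,4^{-p}$ for $p\ge7$.

(4) Theorem 3.2 dispenses with the conditions $|\xi_{n+1}-\xi_n|\to0$ and $\liminf\alpha_n>0$ of [3], although its admissible steps may be smaller where both results apply. We do not claim that $\lambda_p$ is optimal, and Theorem 3.2 makes no assertion for $p=2$.
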